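# A Direct Proof of Root-n Bootstrap Validity for the von Mises Kernel Density Estimator on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the bootstrap theorem of Yu (2023, Theorem 2) for the von Mises kernel density estimator on the torus, with fixed dimension and concentration. The Donsker property of the kernel class follows in one paragraph from the exponential series and the finite-dimensional central limit theorem. We also prove the error term, which the original argument does not reach. When the data have a continuous density, the bootstrap band for the smoothed density has coverage error $O(n^{-1/2})$ at each fixed level. Using only $B$ resamples adds $O(1/B)$. No entropy bound, chaining argument, bootstrap limit theorem or Berry–Esseen theorem is invoked.

**keywords** : bootstrap, coverage error, Donsker class, persistent homology, von Mises distribution

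## 1 Introduction

The modes of a density on the torus can be read from the persistence diagram of a kernel density estimator (KDE). Deciding which modes are significant requires a bound on the uniform error of the estimator. Fasy et al. (2014) obtained such a bound by the bootstrap for Euclidean data, and Yu (2023) carried the method to the torus with the von Mises kernel. Theorem 2 of Yu (2023) makes two assertions: the translates of the kernel form a Donsker class, and the bootstrap critical value is exceeded with probability $\alpha+O(n^{-1/2})$.

The first assertion is proved there by bounding the gradient of the kernel, constructing brackets, estimating an entropy integral and applying the bracketing central limit theorem. One can abbreviate this by quoting Example 19.7 of van der Vaart (1998), but that example rests on the same theorem and hence on chaining.

The second assertion is presented as a consequence of the first. However, the Donsker property leads only to $\alpha+o(1)$; compare Chazal et al. (2013). In infinite dimensions, Gaussian approximation of a norm can be arbitrarily slow (Rhee and Talagrand, 1984). The rate $n^{-1/2}$ of Götze (1986) concerns smooth functionals, and smoothness cannot be dropped in general (Bentkus and Götze, 1993). Rates for infinite-dimensional parallelepipeds were studied by Asriev and Rotar' (1986). For bootstrapped maxima, Lopes et al. (2020) obtain $n^{-1/2+\delta}$ under variance decay. Lopes and Masini (2026) obtain $n^{-1/2}$ up to logarithmic factors for general covariance matrices; see also Chernozhukov et al. (2026). We know of no earlier proof of the second assertion as stated.

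**Contribution of This Paper** We prove both assertions by expanding the kernel in a series. Section 3.1 replaces the whole bracketing argument by one paragraph. Sections 3.2–3.4, which make up most of the paper, supply the missing rate under the continuity assumption of Yu (2023). A single Gaussian approximation serves both the sample and the resample. Logarithmic losses are avoided by smoothing each coordinate at its own scale and by splitting the sample into halves.

Several ingredients are classical. Series arguments for Donsker classes appear in Dudley (1987) and van der Vaart and Wellner (1996, Section 2.13). The scheme of smoothing, interpolating and bounding a distance in terms of itself follows Götze (1991) and Bentkus (2003), with a smoothing inequality of the type in Bhattacharya and Rao (1976). The splitting step is in the spirit of the randomised concentration inequalities of Chen and Shao (2007), and the treatment of finite $B$ follows Hall (1986).

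## 2 Definitions and Backgrounds

### 2.1 Kernel Density Estimator on the Torus

Fix $d\ge1$ and $\kappa\in(0,\infty)$. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\|\cdot\|$ be the supremum norm on $C(\mathbb T^d)$. The von Mises kernel centred at $u$ is
$$K_u(x)=a_0\exp\Big\{\kappa\sum_{l=1}^d\cos(u_l-x_l)\Big\},\qquad a_0=(2\pi I_0(\kappa))^{-d},$$
and $\mathcal G=\{K_u;\,u\in\mathbb T^d\}$. We write $Qg=\int g\,dQ$. For an i.i.d. sample $X_1,\dots,X_n$ from $\mathbb P$, with empirical measure $\mathbb P_n$, put
$$\hat f_\kappa(u)=\mathbb P_nK_u,\qquad f_\kappa(u)=\mathbb PK_u .$$
For an i.i.d. sample from any distribution $Q$, put
$$G_n^Q(u)=n^{-1/2}\sum_{i=1}^n\{K_u(X_i)-QK_u\}.$$
Thus $G_n^{\mathbb P}=\sqrt n(\hat f_\kappa-f_\kappa)$. The class $\mathcal G$ is *$\mathbb P$-Donsker* if this process converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process. Since $u\mapsto K_u$ is one-to-one, $C(\mathbb T^d)$ embeds isometrically in $\ell^\infty(\mathcal G)$, and convergence in $C(\mathbb T^d)$ suffices.

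### 2.2 Confidence Sets for Persistent Homology

Let $\hat f^*_\kappa$ be the KDE of a sample of size $n$ from $\mathbb P_n$. Given the data, $\sqrt n(\hat f^*_\kappa-\hat f_\kappa)$ has the law of $G_n^{\mathbb P_n}$. For $\alpha\in(0,1)$, the bootstrap critical value is
$$\hat\delta_n=\inf\big\{t;\ \Pr(\|\hat f^*_\kappa-\hat f_\kappa\|\le t\mid X_1,\dots,X_n)\ge1-\alpha\big\}.$$
Its Monte Carlo version $\hat\delta_{n,B}$ is the $\lceil(1-\alpha)B\rceil$th smallest of $B$ conditionally independent copies of $\|\hat f^*_\kappa-\hat f_\kappa\|$.

For continuous $g,h$ on $\mathbb T^d$, the bottleneck distance between their persistence diagrams satisfies $W_\infty(\mathrm{dgm}(g),\mathrm{dgm}(h))\le\|g-h\|$ (Cohen-Steiner et al., 2007; Chazal et al., 2016). A uniform band for $f_\kappa$ therefore gives a confidence set for its diagram.

## 3 Uncertainty Measurement by the Bootstrap

**Theorem 1.** *Fix $d\ge1$ and $\kappa\in(0,\infty)$.*

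*(i) $\mathcal G$ is $\mathbb P$-Donsker for every Borel probability measure $\mathbb P$ on $\mathbb T^d$.*

*(ii) If $\mathbb P$ has a continuous density $f$ and $\alpha\in(0,1)$, there is $C=C(d,\kappa,f,\alpha)$ such that, for all $n,B\ge1$,*
$$\big|\Pr(\|\hat f_\kappa-f_\kappa\|>\hat\delta_n)-\alpha\big|\le Cn^{-1/2},\tag{1}$$
$$\big|\Pr(\|\hat f_\kappa-f_\kappa\|>\hat\delta_{n,B})-\alpha\big|\le C(n^{-1/2}+B^{-1}).\tag{2}$$

### 3.1 The Donsker Property

*Proof of Theorem 1(i).* Let $z(x)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d)$. Summing over multi-indices $\nu\in\{0,1,\dots\}^{2d}$,
$$K_u(x)=a_0e^{\kappa z(u)\cdot z(x)}=\sum_\nu a_\nu z(u)^\nu z(x)^\nu,\qquad a_\nu=\frac{a_0\kappa^{|\nu|}}{\nu!},\qquad\sum_\nu a_\nu=a_0e^{2d\kappa}.$$
Hence $G^{\mathbb P}_n=\sum_\nu a_\nu Y_{n,\nu}z^\nu$, where $Y_{n,\nu}=\sqrt n(\mathbb P_n-\mathbb P)z^\nu$, $EY_{n,\nu}^2\le1$ and $\|z^\nu\|\le1$. Let $(Y_\nu)$ be a centred Gaussian family with the covariances of $(Y_{1,\nu})$, and put $G=\sum_\nu a_\nu Y_\nu z^\nu$. By the finite-dimensional central limit theorem, the part of $G_n^{\mathbb P}$ with $|\nu|\le m$ converges in law to the same part of $G$. The remaining parts of both series have expected norm at most $\sum_{|\nu|>m}a_\nu$, which tends to zero and does not involve $n$. So $E\Phi(G^{\mathbb P}_n)\to E\Phi(G)$ for every bounded Lipschitz $\Phi$ on $C(\mathbb T^d)$. The limit is Gaussian, and it is tight because $C(\mathbb T^d)$ is complete and separable. □

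### 3.2 Orthogonal Expansion of the Kernel

From now on $\mathbb P$ has a continuous density $f$. The letter $C$ denotes constants depending only on $d,\kappa,f$ and, in Section 3.4, on the level. To obtain a rate, we replace the monomials $z^\nu$ by orthonormal functions.

**Lemma 1.** *There are trigonometric polynomials $p_0=1,p_1,\dots$, orthonormal in $L^2(\mathbb P)$, functions $g_j\in C(\mathbb T^d)$ and numbers $c_j\in(0,1]$ with $c_0=1$, such that*
$$K_u(x)=\sum_{j\ge0}g_j(u)p_j(x)\quad(x\in\operatorname{supp}\mathbb P),\qquad\|g_j\|\le Cc_j^4,\qquad\sum_{j\ge0}c_jb_j<\infty,$$
*where $b_j=2\|p_j\|\ge2$.*

*Proof.* By the degree of a trigonometric polynomial we mean its largest degree in a single variable. Since $f$ is bounded away from zero on some cube, there is $\Lambda\ge1$ such that
$$\|q\|\le\Lambda^r(\mathbb Pq^2)^{1/2}\quad\text{whenever }\deg q\le r.\tag{3}$$
This is proved in the Appendix by Lagrange interpolation.

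Apply the Gram–Schmidt process in $L^2(\mathbb P)$ to the real trigonometric basis, ordered by degree. Let $r_j=\deg p_j$, $c_j=(2\Lambda)^{-r_j}$ and $g_j(u)=\mathbb P(K_up_j)$. By (3), $\sum_jc_jb_j\le2\sum_r(2r+1)^d2^{-r}<\infty$.

The first $r_j$ terms of the exponential series for $K_u$ have degree less than $r_j$, so they are orthogonal to $p_j$. As $\mathbb P|p_j|\le1$, Taylor's remainder gives
$$\|g_j\|\le a_0e^{d\kappa}(d\kappa)^{r_j}/r_j!\le Cc_j^4 .$$
Thus $\sum_jg_j(u)p_j(x)$ converges uniformly. It converges to $K_u$ in $L^2(\mathbb P)$, because $K_u$ is a uniform limit of trigonometric polynomials. By continuity, the sum equals $K_u$ on the support. □

Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, and put
$$Z_m=\sum_{j=1}^m\zeta_jg_j,\qquad Z=Z_\infty,\qquad F(t)=\Pr(\|Z\|\le t).$$
The series converges almost surely in $C(\mathbb T^d)$, since $\sum_j\|g_j\|<\infty$.

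**Lemma 2.** *(a) There are finite $m_0$ and $L$ such that, for all $m_0\le m\le\infty$, $v\in C(\mathbb T^d)$, $t\in\mathbb R$ and $s\ge0$,*
$$\Pr(t\le\|v+Z_m\|\le t+s)\le Ls .$$
*(b) $F$ is continuous and is strictly increasing where $0<F<1$. Its inverse is Lipschitz on compact subintervals of $(0,1)$.*

*Proof.* (a) Each $K_u$ is analytic and nonconstant, so it is nonconstant on $\operatorname{supp}\mathbb P$, which contains a cube. Hence $g_j(u)\ne0$ for some $j\ge1$. By compactness, $\mathbb T^d$ is covered by closed sets $U_1,\dots,U_N$, on each of which some $g_j$ with $1\le j\le m_0$ has constant sign and modulus at least a fixed $\lambda>0$.

The norm $\|v+Z_m\|$ is the largest of the $2N$ variables $\max_{U_i}\pm(v+Z_m)$. With the other coordinates fixed, each of these is a monotone function of the corresponding $\zeta_j$, with slope at least $\lambda$ in modulus. It therefore lies in $[t,t+s]$ with probability at most $s/\lambda$. Take $L=2N/\lambda$.

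(b) Continuity follows from (a). A Gaussian measure $\mu$ on a separable Banach space satisfies $\mu(\theta A+(1-\theta)A')\ge\mu(A)^\theta\mu(A')^{1-\theta}$ for closed balls $A,A'$ and $0<\theta<1$ (Borell, 1974). So $\log F$ is concave where $F>0$. Given $0<\beta_1<\beta_2<1$, choose $t_1<t_2$ with $\beta_2<F(t_1)<F(t_2)$. On $\{\beta_1\le F\le\beta_2\}$, the slopes of $\log F$ are at least its positive slope between $t_1$ and $t_2$. The slopes of $F$ there are at least $\beta_1$ times that number. □

### 3.3 Gaussian Approximation

We measure the distance from $Q$ to $\mathbb P$ by
$$\rho(Q)=\sum_{j,k\ge0}c_jc_k\,|(Q-\mathbb P)(p_jp_k)|.$$
This is a convex function of $Q$. Bounding each term by its standard deviation gives
$$E\rho(\mathbb P_n)\le n^{-1/2}\Big(\sum_jc_jb_j\Big)^2\le Cn^{-1/2}.\tag{4}$$

**Proposition 1.** *For every probability measure $Q$ on $\operatorname{supp}\mathbb P$, and all $n\ge1$, $v\in C(\mathbb T^d)$ and $t\in\mathbb R$,*
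$$\big|\Pr(\|v+G^Q_n\|\le t)-\Pr(\|v+Z\|\le t)\big|\le C\{n^{-1/2}+\rho(Q)\}.$$

*Proof.* Put $\eta=n^{-1/2}+\rho(Q)$ and fix a finite $m\ge m_0$. No constant will depend on $m$. For $x\in\mathbb R^m$ write $x\cdot g=\sum_{j=1}^mx_jg_j$, and call a set $\{x;\ \|v+x\cdot g\|\le t\}$ a *ball*. Translates and positive multiples of balls are balls. Let
$$\xi^{(i)}=(p_j(X_i)-Qp_j)_{1\le j\le m},\qquad\xi=\xi^{(1)},\qquad S=n^{-1/2}\sum_{i=1}^n\xi^{(i)},\qquad S'=S-n^{-1/2}\xi,$$
and let $\zeta=(\zeta_1,\dots,\zeta_m)$. Note that $|\xi_j|\le b_j$.

Let $\Delta$ be the supremum over balls $A$ of $|\Pr(S\in A)-\Pr(\zeta\in A)|$, and define $\Delta'$ likewise with $S'$ in place of $S$. Since $\|\xi\cdot g\|\le C$, Lemma 2(a) gives
$$\Delta'\le\Delta+C\eta.\tag{5}$$
It suffices to show $\Delta\le C\eta$. Indeed, as $m\to\infty$, we have $S\cdot g\to G_n^Q$ and $\zeta\cdot g\to Z$ almost surely, and $\|v+Z\|$ has a continuous distribution function.

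*Step 1: smoothing.* For $\varepsilon>0$, let $W$ be independent of $S$ and $\zeta$, with independent centred normal coordinates of standard deviations $\varepsilon_j=\varepsilon c_j^{-3}$. Let $\Delta_\varepsilon$ be the supremum over balls of $|\Pr(S+W\in A)-\Pr(\zeta+W\in A)|$. By Lemma 1, $s:=4E\|W\cdot g\|\le C\varepsilon$.

Write $D(v,t)=\Pr(\|v+S\cdot g\|\le t)-\Pr(\|v+\zeta\cdot g\|\le t)$. If $\|w\|\le s$, the triangle inequality and Lemma 2(a) give
$$D(v+w,t-s)-2Ls\ \le\ D(v,t)\ \le\ D(v+w,t+s)+2Ls .$$
For any other $w$, both inequalities hold with an additional error $2\Delta$. Average over $w=W\cdot g$, whose norm exceeds $s$ with probability at most $1/4$. We get $\Delta\le\Delta_\varepsilon+2Ls+\Delta/2$, and so
$$\Delta\le2\Delta_\varepsilon+C\varepsilon.\tag{6}$$

*Step 2: derivatives.* Fix a ball $A$. For $0\le\tau\le1$, put
$$H_\tau(x)=\Pr(x+\sqrt\tau\,\zeta+W\in A),\qquad a=\sqrt{1-\tau},\qquad\sigma_j^2=\tau+\varepsilon_j^2 .$$
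For a list $I$ of two or three indices, repetitions allowed, let $\partial_I$ be the corresponding partial derivative. Let $c_I$ and $\sigma_I$ be the products of $c_j$ and $\sigma_j$ over the list. We claim that $M_I(\tau):=\sup_y|E\,\partial_IH_\tau(y+aS')|$ satisfies
$$\int_0^1M_I(\tau)\,d\tau\le Cc_I(1+\Delta'/\varepsilon).\tag{7}$$

Let $\tau<1$, and let $\gamma$ be the density of $\sqrt\tau\zeta+W$. Then $\int|\partial_I\gamma|\le C/\sigma_I$ and
$$E\,\partial_IH_\tau(y+aS')=\pm\int\Pr(y+aS'+w\in A)\,\partial_I\gamma(w)\,dw .$$
Replacing $S'$ by a standard normal vector changes this by at most $C\Delta'/\sigma_I$. It also turns the expression into $\partial_IH_1(y)$, because $a^2+\tau=1$.

Now $H_1$ is the convolution of $\psi(y)=\Pr(y+\zeta/\sqrt2+W\in A)$ with the $N(0,\tfrac12\mathrm{Id})$ density. Lemma 2(a), applied conditionally on $W$, gives $|\partial_j\psi|\le C\|g_j\|$. Put one derivative on $\psi$ and the others on the density. This gives $|\partial_IH_1|\le C\min_{j\in I}c_j^4\le Cc_I$, and so
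$$M_I\le C(c_I+\Delta'/\sigma_I).$$
Finally, let $k\in\{2,3\}$ be the length of $I$. We have $\int_0^1\sigma_j^{-k}d\tau\le2/\varepsilon_j$, by direct integration for $k=3$ and by $\sigma_j^2\ge2\sqrt\tau\,\varepsilon_j$ for $k=2$. Hölder's inequality gives
$$\int_0^1\frac{d\tau}{\sigma_I}\le\prod_{j\in I}\Big(\frac{2c_j^3}{\varepsilon}\Big)^{1/k}\le\frac{2c_I}{\varepsilon},$$
which proves (7).

*Step 3: interpolation.* The function $\varphi(\tau)=EH_\tau(aS)$ is continuous on $[0,1]$, with $\varphi(0)=\Pr(S+W\in A)$ and $\varphi(1)=\Pr(\zeta+W\in A)$. For $0<\tau<1$, the heat equation gives
$$2\varphi'(\tau)=\sum_jE\,\partial_{jj}H_\tau(aS)-a^{-1}\sum_jE\,S_j\partial_jH_\tau(aS).$$
By symmetry, $E\,S_j\partial_jH_\tau(aS)=\sqrt n\,E\,\xi_j\partial_jH_\tau(aS)$. Expand around $aS'$, using that $\xi$ is centred and independent of $S'$. With an independent $\theta$, uniform on $[0,1]$,
$$2\varphi'(\tau)=\sum_{j,k}E\Big[1_{j=k}\,\partial_{jk}H_\tau\Big(aS'+\frac{a\xi}{\sqrt n}\Big)-\xi_j\xi_k\,\partial_{jk}H_\tau\Big(aS'+\frac{\theta a\xi}{\sqrt n}\Big)\Big].$$
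Given $\xi$ and $\theta$, moving either argument to $aS'$ changes the expectation of $\partial_{jk}H_\tau$ by at most $n^{-1/2}\sum_lb_lM_{jkl}$. Hence
$$2|\varphi'|\le\sum_{j,k}|1_{j=k}-E\xi_j\xi_k|\,M_{jk}+2n^{-1/2}\sum_{j,k,l}b_jb_kb_lM_{jkl}.$$
By orthonormality,
$$|1_{j=k}-E\xi_j\xi_k|\le|(Q-\mathbb P)(p_jp_k)|+b_k|(Q-\mathbb P)(p_jp_0)| .$$
Integrating with (7), and using $\sum_jc_jb_j<\infty$, we obtain $\Delta_\varepsilon\le C\eta(1+\Delta'/\varepsilon)$.

Take $\varepsilon=R\eta$ with $R\ge1$. By (5) and (6),
$$\Delta\le C_1R\eta+C_1\Delta/R,$$
where $C_1\ge1$ does not depend on $R$. The choice $R=2C_1$ gives $\Delta\le4C_1^2\eta$. □

### 3.4 Coverage of the Bootstrap Band

*Proof of Theorem 1(ii).* We may assume $n\ge2$. Put $\beta=1-\alpha$ and $T=\|G_n^{\mathbb P}\|$, and write $\hat q(\beta)=\sqrt n\,\hat\delta_n$. The constants in the proof of (1) will be uniform for $\beta$ in a compact subinterval of $(0,1)$.

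By Proposition 1 with $Q=\mathbb P_n$, the conditional distribution function of $\|G_n^{\mathbb P_n}\|$ is uniformly within
$$\hat\eta=C\{n^{-1/2}+\rho(\mathbb P_n)\}$$
of $F$. Since $F$ is continuous, $|F(\hat q(\beta))-\beta|\le\hat\eta$. The events $\{T>\hat q(\beta)\}$ and $\{F(T)>\beta\}$ therefore agree unless $|F(T)-\beta|\le\hat\eta$. By Proposition 1 with $Q=\mathbb P$, the second event has probability $\alpha+O(n^{-1/2})$. It remains to prove
$$\Pr(|F(T)-\beta|\le\hat\eta)\le Cn^{-1/2}.\tag{8}$$

Split the sample into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Define $\hat\eta_i$ like $\hat\eta$, using the empirical measure of the $i$th half. Convexity of $\rho$ gives $\hat\eta\le\hat\eta_1+\hat\eta_2$, so the event in (8) implies $|F(T)-\beta|\le2\hat\eta_i$ for some $i$.

Condition on the $i$th half. Then $\hat\eta_i$ is fixed, and $T=\|v+\sqrt{n'/n}\,G^{\mathbb P}_{n'}\|$, where $v$ is fixed and $n'\ge n/3$ is the size of the other half. If $2\hat\eta_i\le\frac12\min(\beta,1-\beta)$, Lemma 2(b) shows that $|F(T)-\beta|\le2\hat\eta_i$ confines $T$ to an interval of length at most $C\hat\eta_i$. By Proposition 1 and Lemma 2(a), this has conditional probability at most $C(\hat\eta_i+n^{-1/2})$. For larger $\hat\eta_i$ the same bound is trivial. Taking expectations and using (4) proves (8), and hence (1).

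For (2), represent the $B$ resampled values of $\sqrt n\|\hat f_\kappa^*-\hat f_\kappa\|$ as $\hat q(U_1),\dots,\hat q(U_B)$, with independent uniform variables that are independent of the data. Then $\sqrt n\,\hat\delta_{n,B}=\hat q(U)$, where $U$ is their $k$th order statistic and $k=\lceil\beta B\rceil$. We have $EU=k/(B+1)=\beta+O(1/B)$ and $\operatorname{Var}U\le1/B$. By Chebyshev's inequality, $U$ lies in a fixed compact neighbourhood of $\beta$ in $(0,1)$ with probability $1-O(1/B)$. Applying (1) conditionally on $U$ gives
$$\Pr(T>\hat q(U))=1-EU+O(n^{-1/2}+B^{-1})=\alpha+O(n^{-1/2}+B^{-1}).\qquad\square$$

Under the assumptions of Theorem 1(ii), the stability inequality of Section 2.2 now yields
$$\Pr\big(W_\infty(\mathrm{dgm}(\hat f_\kappa),\mathrm{dgm}(f_\kappa))>\hat\delta_n\big)\le\alpha+Cn^{-1/2}.$$

## 4 Conclusion and Discussions

Firstly, both assertions of Theorem 2 of Yu (2023) follow from series expansions of the kernel. Beyond elementary probability and analysis, the proof of Theorem 1 uses only the finite-dimensional central limit theorem and the log-concavity of Gaussian measures. Neither a Morse condition nor strict positivity of $f$ is needed.

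Secondly, (2) makes precise how many resamples suffice: $B$ of order $\sqrt n$ preserves the rate. For fixed $B$, the last argument and dominated convergence show that the exceedance probability tends to $1-\lceil(1-\alpha)B\rceil/(B+1)$, which in general differs from $\alpha$.

Thirdly, the series of Section 3.1 can be differentiated term by term. For any partial derivative $\partial$ of order $k$ we have $\|\partial z^\nu\|\le|\nu|^k$, so $\partial f_\kappa$ is bounded and continuous, and
$$E\|\partial(\hat f_\kappa-f_\kappa)\|\le n^{-1/2}\sum_\nu a_\nu|\nu|^k=O(n^{-1/2}).$$
These facts give the two regularity conditions checked in Theorem 3 of Yu (2023). We make no claim about the bottleneck bootstrap itself, about mixture models, or about a concentration parameter that grows with $n$.

## Appendix

We prove (3), an elementary Remez-type inequality; see Nazarov (1994) for stronger forms. The case $r=0$ is trivial, so let $r\ge1$. After a translation, $f\ge f_0>0$ on $[0,\ell]^d$ for some $0<\ell\le\pi$.

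First let $q$ be a function of one variable. Then $e^{irx}q(x)$ is a polynomial of degree at most $2r$ in $e^{ix}$. Interpolate it at $x=y+kh$ for $k=0,\dots,2r$, where $h=\ell/(2r+1)$ and $y\in[0,h]$. Since $|e^{is}-e^{it}|\ge2|s-t|/\pi$ for $|s-t|\le\pi$, the modulus of the $k$th Lagrange polynomial on the unit circle is at most
$$\frac{(\pi/h)^{2r}}{k!\,(2r-k)!}\le\frac{(2\pi/h)^{2r}}{(2r)!}\le e\Big(\frac{2\pi e}{\ell}\Big)^{2r}.$$
Thus $\|q\|\le e(2\pi e/\ell)^{2r}\sum_k|q(y+kh)|$. Averaging over $y$ gives $\|q\|\le\Lambda_0^r\int_0^\ell|q|$, with $\Lambda_0$ depending only on $\ell$.

In $d$ variables, apply this to each variable in turn:
$$\|q\|\le\Lambda_0^{dr}\int_{[0,\ell]^d}|q|\le\Lambda_0^{dr}f_0^{-1}(\mathbb Pq^2)^{1/2}.$$
This is (3) for a suitable $\Lambda$. □
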